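# DO FEW SEGMENTS MAKE A POLICY LEARNABLE? SAMPLE COMPLEXITY FROM THE SEGMENTATION OF SUBPOPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of persistent segments of a treatment-benefit region has been proposed as a measure of how hard a policy is to deploy. We study when a small count guarantees that the policy can be learned. The count in the whole population gives no guarantee, but counts in suitable subpopulations do. We assume bounded outcomes, a known covariate law and a known propensity score with overlap. We assume no smoothness of the treatment effect.

First, consider elliptical covariates in dimension $d\ge4$ whose log-radius is log-concave with standard deviation $\omega\le1$. Matching the best policy with at most $m$ persistent segments on an average tangent line, up to a small fixed regret and under a margin condition, takes $\binom{d+D}{D}^{\Theta(1)}$ observations, where $D=\lceil m^2/\omega\rceil$. For fixed $m$, this is polynomial in $d$ for multivariate $t$ covariates, $\exp\Theta(\sqrt d\log d)$ for Gaussian covariates, and exponential for the uniform law on a ball.

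Second, consider independent discrete covariates. If at most $m$ segments appear in each stratum as the threshold is lowered, the policy has total influence $O(\sqrt{d\log 2m})$. This determines the exponent of the sample complexity for uniform binary covariates up to a logarithmic factor.

## 1 INTRODUCTION

A threshold policy treats everyone whose conditional average treatment effect (CATE) exceeds a cost. Anonymous (2027) propose to assess such a policy by the connected components, or segments, of the region it treats. They show that a budget below the persistent segment count loses welfare. They also show that the count can be recovered from a uniformly accurate CATE estimate.

Many segments are therefore an obstacle to deployment. A decision maker who relies on the count also needs a converse: a policy with few segments should admit a compact rule that data can find. Regret bounds for classes of finite VC dimension (Kitagawa & Tetenov, 2018; Athey & Wager, 2021) do not give this, because a segment budget does not bound the VC dimension.

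The closest results come from learning theory and assume convexity or monotonicity.

- Convex sets have Gaussian surface area $O(d^{1/4})$, and this is sharp (Ball, 1993; Nazarov, 2003). Livshyts (2014) extends this to rotation-invariant log-concave laws, where the spread of the radius determines the answer.
- Under a Gaussian law, sets of surface area $\Gamma$ can be learned from $d^{O(\Gamma^2)}$ observations, and convex sets need $2^{\Omega(\sqrt d)}$ (Klivans et al., 2008).
- On the Boolean cube, the exponent for learning monotone functions to error $\epsilon$ is $\sqrt d/\epsilon$ up to a logarithm (Bshouty & Tamon, 1996; Blais et al., 2015).
- Kane (2014) bounds the total influence of a union of $m$ unate sets, which are sets that are monotone after recoding some variables, by $O(\sqrt{d\log 2m})$.

In a different direction, Yang (2017) relates the VC dimension to the homology of a complex built from a whole function class. Our hypotheses concern the connectivity of a single region.

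**Our contribution.** For elliptical covariates, we find the order of the log sample complexity of policies with few persistent segments along an average line (Theorem 2). A lower bound with the same exponent $m^2/\omega$, capped at $d$, holds even if the budget $m\ge 9$ is imposed on every line (Theorem 3).

For independent discrete covariates, we prove an isoperimetric inequality whose only hypothesis is a multiscale segment count (Theorem 4). It contains Kane's bound and yields nearly matching bounds on the sample complexity (Theorem 5).

We also show that two more obvious counts fail: the count in the whole population, and the count within strata at one threshold (Proposition 1).

## 2 SETUP

We observe $n$ independent copies of $(X,A,Y)$, with $d$ covariates $X$, a treatment $A\in\{0,1\}$ and an outcome $Y\in[-1,1]$. The covariate law $P_X$, the propensity score $e(x)\in[0.1,0.9]$ and the cost $t\in[0,1]$ are known. Under consistency and unconfoundedness, the CATE is
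$$\tau(x)=\mathbb E(Y\mid A=1,X=x)-\mathbb E(Y\mid A=0,X=x).$$

We identify a policy with its treated region $S$. Its value is
$$W(S)=\mathbb E[\{\tau(X)-t\}\mathbf 1\{X\in S\}],$$
which is maximized by the treatment-benefit region $\mathcal S_t=\{\tau>t\}$.

The *sample complexity* $n^*(\Pi,\epsilon)$ of a class $\Pi$ is the least $n\ge1$ for which some learner $\widehat S$ satisfies
$$\sup_{S\in\Pi}W(S)-\mathbb E\,W(\widehat S)\le\epsilon$$
for all $e$, $t$ and outcome laws. The learner may return a region outside $\Pi$. Every lower bound below uses only CATEs with $\mathcal S_t\in\Pi$, so none is caused by misspecification.

**Notations.** The letters $c$ and $C$ denote positive absolute constants that may change between lines. Throughout, $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0\le1/32$, and $m$ is a positive integer. We consider only Borel regions for which the counts below are measurable. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $P_X$.

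## 3 FRAMEWORK

For sets $S'\subset S$ and a subpopulation $F$, let $\beta_0(S',S;F)$ be the number of components of $S\cap F$ that meet $S'$. The persistent count of Anonymous (2027), computed within $F$, is
$$\beta_{0,\lambda}(t;F)=\beta_0(\mathcal S_{t+\lambda},\mathcal S_t;F).$$

### 3.1 Segmentation along Lines

For continuous covariates, our subpopulations are lines. Standardize $X$, and let $V$ be a uniform unit vector orthogonal to $X$. We call $L=\{X+sV:s\in\mathbb R\}$ the *random tangent line*.

**Definition 1.** A region $S$ belongs to $\Pi^{\rm mean}_{m,\kappa}$ if some $S'\subset S$ satisfies
$$P_X(S\setminus S')\le\kappa,\qquad \mathbb E\,\beta_0(S',S;L)\le m.$$
It belongs to $\Pi^{\rm line}_m$ if it meets every line in at most $m$ intervals.

In particular, $\mathcal S_t\in\Pi^{\rm mean}_{m,\kappa}$ if $\mathbb E\,\beta_{0,\lambda}(t;L)\le m$ and the margin condition $P_X(t<\tau\le t+\lambda)\le\kappa$ holds. Segments that do not persist are not counted, however numerous they are.

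The class $\Pi^{\rm line}_m$ is contained in $\Pi^{\rm mean}_{m,0}$. It includes all unions of $m$ convex sets, and the benefit regions of all polynomial CATEs of degree below $2m$.

### 3.2 Segmentation within Strata

For discrete covariates, two profiles are neighbors if they differ in exactly one covariate. Components refer to this graph. A *stratum* restricts each covariate to one or two of its levels, so it is a Boolean cube.

A *peak* of a score $\phi$ in a stratum $F$ is a point of $F$ with no strictly higher neighbor in $F$. If $\phi$ has no ties, its peaks are exactly the points at which new segments appear in $F$ as the threshold is lowered.

**Definition 2.** A region $S$ belongs to $\Pi^{\rm peak}_m$ if $S=\{\phi>0\}$ for a score $\phi$ that has at most $m$ peaks inside $S$ in each stratum.

An additive score whose terms have no ties has one peak per stratum. So does a score that is strictly monotone in some ordering of each covariate's levels. A maximum of $m$ such scores has at most $m$ peaks. The class therefore includes policy trees with $m$ leaves and unions of $m$ unate sets. For binary covariates and $m=1$, it corresponds to the corner peelings of Chalopin et al. (2022).

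### 3.3 Policy Interpretation

The line count records how often the decision changes as a profile moves in a fixed direction. Computing it for a fitted CATE involves only one-dimensional functions. The peak count records how many groups must ever be opened in a stratum when treatment is rolled out in order of priority.

All three classes are closed under discarding whole segments. Hence, if a benefit region belongs to one of them, so does every conservative policy that keeps only some of its segments.

The following result explains why simpler counts do not suffice.

**Proposition 1.**

*(a) If $d\ge2$ and $P_X$ has a density, the class of connected regions has $n^*=\infty$.*

*(b) If $X$ is uniform on $\{0,1\}^d$, the class of regions with at most one segment in every stratum has $n^*\ge c\,2^{cd}$. The hard CATEs satisfy $\beta_{0,\lambda}(s;F)\le1$ for all thresholds $s$, all $\lambda\ge0$ and all strata $F$.*

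## 4 THEORETICAL DEVELOPMENT

All proofs are in Appendix A.

### 4.1 Continuous covariates

**Assumption 1** (Elliptical covariates)**.** *We have $d\ge4$ and, after the affine standardization, $X=e^\rho U$. Here $U$ is uniform on the unit sphere and independent of $\rho$, and $\rho$ has a log-concave density with standard deviation $\omega\le1$.*

The parameter $\omega$ measures the relative spread of the Mahalanobis distance from the center of the population.

**Theorem 2.** *Suppose that Assumption 1 holds and $0\le\kappa\le\epsilon/1320$. Let $D=\lceil m^2/\omega\rceil$. Then*
$$c\binom{d+D}{D}^{c}\;\le\;n^*(\Pi^{\rm mean}_{m,\kappa},\epsilon)\;\le\;\binom{d+D}{D}^{C/\epsilon^3}.$$
*Moreover, every region in the class differs on at most an $\epsilon/6$ fraction of the population from a rule of the following form. The rule sorts $|x|$ into at most $Cm\epsilon^{-7/2}$ bins. In each bin, it thresholds a polynomial in $x/|x|$ of degree at most $CD/\epsilon^3$.*

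For fixed $\epsilon$, the two bounds are powers of the same quantity, uniformly in $d$, $m$ and $\omega$. The second statement bounds the size of the rule that has to be implemented.

The reason for the exponent is geometric. A tangent line stays among typical profiles for an angle of about $\sqrt\omega$. If the decision changes about $m$ times along it, the policy is nearly constant at angular scale $\sqrt\omega/m$. Polynomials of degree $m^2/\omega$ resolve that scale. Counting sign changes along a random path is the device Kane (2011) uses for polynomial threshold functions. The step from stability to low degree follows Klivans et al. (2008).

Imposing the budget on every line is a much stronger requirement, but the exponent $m^2/\omega$ remains.

**Theorem 3.** *Suppose that Assumption 1 holds and $m\ge9$. Then*
$$n^*(\Pi^{\rm line}_m,\epsilon)\;\ge\;c\exp\big(c\min\{d,\;m^2/\omega\}\big).$$

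The upper bound of Theorem 2 applies to $\Pi^{\rm line}_m$. For $D\le d$ and fixed $\epsilon$, the two exponents differ by a factor $O(\log(ed/D))$.

Since $\log\binom{d+D}{D}=o(d)$ when $D=o(d)$, we obtain an exact criterion. For $m\ge9$ and fixed $\epsilon$, either class can be learned from $e^{o(d)}$ observations if and only if $m^2=o(\omega d)$.

### 4.2 Discrete covariates

**Assumption 2** (Independent covariates)**.** *The covariates are independent, and each takes at most $K$ values.*

Let $X^{(i)}$ be $X$ with its $i$th covariate replaced by an independent copy. We measure the instability of a policy by its *total influence*
$$I(S)=\sum_{i=1}^d\mathbb P\{X\in S,\ X^{(i)}\notin S\}.$$
For a general region, this can be of order $d$.

**Theorem 4.** *Suppose that Assumption 2 holds, and let $p=P_X(S)>0$ be the coverage.*

*(a) If $S\in\Pi^{\rm peak}_m$, then*
$$I(S)\le p\sqrt{2d\log(m/p)}.$$

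*(b) Let $S=\mathcal S_t$ and $\lambda>0$. If $\sum_{j\ge-1}\beta_{0,\lambda}(t+j\lambda;F)\le m$ in every stratum $F$, then*
$$I(S)\le p\sqrt{2d\log(m/p)}+\sum_{i=1}^d\mathbb P\big\{X^{(i)}\ne X,\ |\tau(X)-\tau(X^{(i)})|<2\lambda\big\}.$$

Part (a) recovers the bound of Kane (2014) without any decomposition into monotone pieces. The proof counts pairs consisting of a face and a peak in that face. This double count is classical when every face has exactly one peak (Kalai, 1988; Williamson Hoke, 1988).

Part (b) uses only persistent counts. The sum in its hypothesis has at most $2/\lambda+1$ nonzero terms, and it enters the bound through a logarithm. The last term measures near ties between neighboring profiles.

**Theorem 5.** *Suppose that Assumption 2 holds, and let $D=\min\{d,\sqrt{d\log 2m}/\epsilon\}$. Then*
$$n^*(\Pi^{\rm peak}_m,\epsilon)\le C\epsilon^{-2}(eKd/D)^{CD}.$$
*The same bound holds for the class of all regions with $I(S)\le2\sqrt{d\log 2m}$. If $X$ is uniform on $\{0,1\}^d$, then*
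$$n^*(\Pi^{\rm peak}_m,\epsilon)\ge c\,2^{cD}.$$

The effective dimension is thus the geometric mean of $d$ and $\log 2m$. For uniform binary covariates and fixed $\epsilon$, the class can be learned from $2^{o(d)}$ observations if and only if $\log m=o(d)$.

Theorem 5 and Proposition 1(b) together show that the near-tie term in Theorem 4(b) cannot be dropped.

## 5 EXAMPLES

We report no experiments. Instead, we evaluate Theorem 2 for three covariate laws.

The variable $\log\chi^2_k$ has a log-concave density and variance of order $1/k$. Up to an additive constant, the Gaussian log-radius is $\frac12\log\chi^2_d$. For the multivariate $t$ law, an independent $\frac12\log\chi^2_\nu$ is subtracted. For the uniform law on a ball, $-\rho$ is exponential with mean $1/d$. All three satisfy Assumption 1, provided $\nu\ge2$.

Table 1: Sample complexity as $d\to\infty$, with $m$, $\nu$ and $\epsilon$ fixed.

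| Covariate law | Order of $\omega$ | Order of $\log n^*(\Pi^{\rm mean}_{m,\kappa},\epsilon)$ |
|---|---|---|
| Multivariate $t_\nu$ | $\nu^{-1/2}$ | $m^2\sqrt\nu\,\log d$ |
| Gaussian | $d^{-1/2}$ | $m^2\sqrt d\,\log d$ |
| Uniform on an ellipsoid | $d^{-1}$ | $d\log(1+m)$ |

Under a multivariate $t$ law, polynomially many observations suffice to compete with the best union of $m$ arbitrary convex groups. Under a Gaussian law, a line budget removes the exponential dependence on $d$ exactly when $m=o(d^{1/4})$. Under the uniform law on a ball, even a budget of nine segments on every line leaves the problem exponentially hard.

## 6 DISCUSSION

Degree-zero topology can bound the size of a policy and the data needed to learn it. To do so, it must be measured within subpopulations, and for discrete covariates also across thresholds. The value of a given budget depends strongly on the covariate law.

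Three questions remain open here.

1. The exponents in Theorems 3 and 5 match their upper bounds only up to a logarithmic factor. The bounds of Klivans et al. (2008) for convex sets have the same gap.
2. We do not claim that the dependence on $\epsilon$ in Theorem 2 is optimal.
3. The results concern sample size and rule size. We do not show that the welfare maximizer can be computed efficiently.

## A PROOFS

We begin with three supporting lemmas. The first two are standard reductions.

**Lemma 1.** *Let $\mathcal V$ be a linear space of functions of dimension $N$. Suppose that each $S\in\Pi$ has some $g\in\mathcal V$ with $\|\mathbf 1_S-g\|_2^2\le\epsilon/24$. Then $P_X(S\triangle\{g>1/2\})\le\epsilon/6$ and $n^*(\Pi,\epsilon)\le CN/\epsilon^2$.*

*Proof.* The first claim is Markov's inequality. Since $|\tau-t|\le3$, replacing $S$ by $\{g>1/2\}$ loses at most $\epsilon/2$ in value. The sets $\{g>1/2\}$, $g\in\mathcal V$, have VC dimension at most $N+1$. With bounded outcomes and known propensity in $[0.1,0.9]$, empirical welfare maximization over a class of VC dimension $v$ has expected regret at most $C\sqrt{v/n}$ (Kitagawa & Tetenov, 2018, Theorem 2.1). Apply this to the outcome $Y-tA$. □

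All lower bounds take $t=0$, $e=1/2$ and $Y=A\tau(X)$.

A *cell family* consists of disjoint sets $E_0,E_1,\dots,E_N$ and the regions
$$S_\sigma=E_0\cup\bigcup_{j:\sigma_j=1}E_j,\qquad\sigma\in\{0,1\}^N.$$
Its *cells* are $E_1,\dots,E_N$. The complements of the $S_\sigma$ form a cell family with the same cells.

**Lemma 2.** *Suppose that $\Pi$ contains a cell family whose cells have mass at most $q$ each and total mass $\mu>16\epsilon$. Then $n^*(\Pi,\epsilon)>1/(2q)$. It suffices to use the CATEs $\tau_\sigma=\mathbf 1_{S_\sigma}-\frac12+\psi$, for any fixed function $\psi$ with $|\psi|\le1/4$.*

*Proof.* The benefit region of $\tau_\sigma$ is $S_\sigma$, and the regret is at least $P_X(\widehat S\triangle S_\sigma)/4$. Draw $\sigma$ uniformly. If $n\le1/(2q)$, each cell contains no observation with probability at least $1/2$. In that case its bit is independent of the data, so half of its mass is misclassified in expectation. The average regret is at least $\mu/16$. □

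The next lemma combines a random code with the random terms of Talagrand (1996). A *step toward* $y\in\{0,1\}^d$ changes one coordinate so that it agrees with $y$.

**Lemma 3.** *Let $d\ge8$, and let $k$ be an integer with $1\le k\le d/4$. Under the uniform law on $\{0,1\}^d$, there exist centers $y_1,\dots,y_J$ with $J\le m$, tiles $T_1,\dots,T_J\subset\{0,1\}^d$, and a cell family with every $S_\sigma\subset\bigcup_jT_j$, such that:*

1. *distinct tiles are at Hamming distance at least 3, and $y_j$ is the nearest center to every point of $T_j$;*
2. *each $S_\sigma\cap T_j$ is closed under steps toward $y_j$;*
3. *each cell has mass at most $2^{-k}$, and the total cell mass is at least $c\min\{1,\sqrt{d\log 2m}/k\}$.*

*Proof.* **Parameters.** Let $Z\sim\mathrm{Bin}(d,1/2)$ and $G(z)=\mathbb P(Z\ge z)$. We use the standard bound $G(d/2+a)\ge c\,e^{-Ca^2/d}$ for $0\le a\le d/4$. Set
$$a=c_1\sqrt{d\min\{d,\log2m\}},\qquad r=\lceil d/2+a\rceil,$$
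where $c_1\le1/8$ is small enough that $G(r)\ge c/m$.

Since $r\le3d/4$, the ratios of consecutive binomial probabilities give $G(r-2)\le16G(r)$. Let $J=\min\{m,\lceil1/(2G(r-2))\rceil\}$. Then
$$JG(r)\ge c,\qquad (J-1)G(r-2)\le1/2.\tag{1}$$
For integers $z\ge r$, the same ratios give $G(z+1)\le\frac{d-r}{r+1}G(z)\le e^{-4a/d}G(z)$. With $r'=\min\{d,r+\lfloor d/k\rfloor\}$, it follows that
$$\mathbb P(r\le Z\le r')\ge G(r)(1-e^{-4a/k}).\tag{2}$$

**Construction.** Draw the centers independently and uniformly. Let $a_j(x)$ be the number of coordinates on which $x$ agrees with $y_j$, and define
$$T_j=\{x:\ a_j(x)\ge a_i(x)+3\text{ for all }i\ne j\}.$$
One step changes $a_j-a_i$ by at most 2, which gives property 1. A step toward $y_j$ does not decrease $a_j-a_i$, so it preserves membership in $T_j$.

Put $\pi_z=\binom zk/\binom dk$ and $M=\lceil1/(2\pi_{r'})\rceil$. For each $j$, draw $M$ independent uniform $k$-subsets of the coordinates, called terms. A point satisfies a term of $j$ if it agrees with $y_j$ on that subset.

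The cell indexed by $(j,\ell)$ consists of the points of $T_j$ that satisfy the $\ell$th term of $j$ and no other term of $j$. The set $E_0$ consists of the points that lie in some $T_j$ and satisfy at least two terms of $j$. A step toward $y_j$ keeps satisfied terms satisfied, which gives property 2. Each cell fixes $k$ coordinates, so it has mass at most $2^{-k}$.

**Total mass.** Fix $x$. The variables $a_j(x)$ are independent copies of $Z$. By (1) and (2), with probability at least $c\min\{1,a/k\}$, one of them equals some $z\in[r,r']$ and all the others are at most $r-3$. Then $x$ lies in the corresponding tile. Moreover,
$$\frac{\pi_{r'}}{\pi_z}\le\Big(1+\frac{d/k}{r-k+1}\Big)^k\le e^4.$$
So $x$ satisfies exactly one term of that tile with conditional probability $M\pi_z(1-\pi_z)^{M-1}\ge e^{-4}/4$. Averaging over $x$ shows that some realization has property 3. □

### A.1 PROOF OF RESULT IN SECTION 3

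*Proof of Proposition 1.* (a) Take a cube of mass greater than $1/2$ and divide it into a grid of subcubes of mass at most $q$. Let $E_0$ be the union of their boundaries, and let the cells be their interiors. Since $d\ge2$, every $S_\sigma$ is connected. Apply Lemma 2 and let $q\to0$.

(b) We may assume $d\ge8$. Apply Lemma 3 with $m=2^d$ and $k=\lfloor d/4\rfloor$. We claim that $R=S_\sigma^c$ has at most one component in each stratum.

Let $x\ne x'$ be points of $R$. By induction on their distance, it suffices to find a step from $x$ toward $x'$ that stays in $R$. Suppose that every such step lands in $S_\sigma$. The resulting points are within distance 2 of one another, so they lie in a single tile $T_j$. Each of these steps is toward $y_j$, since otherwise the reverse step and property 2 would put $x$ in $S_\sigma$. Taking all the steps in turn now gives $x'\in S_\sigma$, a contradiction.

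The superlevel sets of $\tau=\mathbf 1_R-1/2$ are the empty set, $R$ and the whole cube. Hence all its persistent counts are at most one. Lemma 2, applied to the complementary cell family, gives $n^*>2^{k-1}$. □

### A.2 PROOF OF RESULTS IN SECTION 4.1

*Proof of Theorem 2.* Write
$$U_\theta=U\cos\theta+V\sin\theta,\qquad a(\theta)=-\log\cos\theta.$$
The points of $L$ are $X_\theta=e^{\rho+a(\theta)}U_\theta$ for $|\theta|<\pi/2$. We have $a(\theta)\ge\theta^2/2$ throughout, and $a(\theta)\le\theta^2$ for $|\theta|\le1$. For fixed $\theta$ and $\delta$, the pair $(U_\theta,U_{\theta+\delta})$ is distributed as $(U,U_\delta)$ and is independent of $\rho$.

We also use
$$\binom{d+i+j}{d}\le\binom{d+i}{d}\binom{d+j}{d},\tag{3}$$
which holds because a monomial of degree at most $i+j$ is a product of monomials of degrees at most $i$ and $j$.

**Upper bound.** Fix $S'\subset S$ as in Definition 1. Regard $f=\mathbf 1_S$ as a function of log-radius and direction. Set
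$$\zeta=\epsilon/1320,\qquad M=\lceil m/\zeta\rceil,\qquad\theta_0=\sqrt{\zeta\omega},\qquad\delta=\theta_0/M.$$

*Step 1: nearby profiles receive the same decision.* Shifting a unimodal density by $s$ moves it by at most $|s|$ times its supremum in total variation. A log-concave density with standard deviation $\omega$ is bounded by $1/\omega$ (Lovász & Vempala, 2007, Lemma 5.5). Hence, for $0\le\theta\le2\theta_0$,
$$d_{\rm TV}(\rho+a(\theta),\rho)\le4\zeta.\tag{4}$$

For $s\in[0,\delta)$, consider the points $X_{s+j\delta}$ with $0\le j\le M$. Suppose a consecutive pair has one point in $S'$ and the other outside $S$. Then the former is the first or last sampled point in a component of $S\cap L$ that meets $S'$. So there are at most $2\beta_0(S',S;L)$ such pairs.

Average over $s$, and let $\Theta$ be independent and uniform on $[0,\theta_0]$. By (4), each of $X_\Theta$ and $X_{\Theta+\delta}$ lies in $S\setminus S'$ with probability at most $\kappa+4\zeta$. Therefore
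$$\mathbb P\{f(X_\Theta)\ne f(X_{\Theta+\delta})\}\le2m/M+2(\kappa+4\zeta)\le12\zeta.$$
Put $b=a(\Theta+\delta)-a(\Theta)$. Applying (4) once more, conditionally on $\Theta$, gives
$$\mathbb P\{f(\rho,U)\ne f(\rho+b,U_\delta)\}\le16\zeta,\tag{5}$$
where $\rho$, $b$ and $(U,U_\delta)$ are independent.

*Step 2: low degree in the direction.* Expand $f=\sum_kf_k$, where $f_k(r,\cdot)$ is a spherical harmonic of degree $k$. Averaging over directions at angle $\delta$ multiplies $f_k$ by
$$\gamma_k=\mathbb E(\cos\delta+\mathrm iZ\sin\delta)^k,$$
where $Z$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. This is the Funk–Hecke formula combined with Laplace's integral representation (Atkinson & Han, 2012, Chapter 2).

Since $\mathbb EZ^2\le1/3$, we have $Z^2\le2/3$ with probability at least $1/2$. Thus
$$|\gamma_k|\le\mathbb E\{1-(1-Z^2)\sin^2\delta\}^{k/2}\le\tfrac12+\tfrac12e^{-k\sin^2\delta/6}\le\tfrac34$$
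for all $k>D'=\lceil5/\sin^2\delta\rceil$. Note that $D'\le CD/\epsilon^3$.

Let $\widetilde U$ be a conditionally independent copy of $U$ given $U_\delta$. Using (5) twice,
$$2\sum_k(1-\gamma_k^2)\|f_k\|_2^2=\mathbb P\{f(\rho,U)\ne f(\rho,\widetilde U)\}\le32\zeta.$$
If $Q_1$ is the projection onto degrees at most $D'$, we conclude that $\|f-Q_1f\|_2^2\le37\zeta$.

*Step 3: few radial bins.* Define
$$h(r,u)=\mathbb E[f(r+b,U_\delta)\mid U=u]\in[0,1].$$
By (5), $\|f-h\|_1\le16\zeta$.

The derivative of $a(\theta+\delta)-a(\theta)$ is $\tan(\theta+\delta)-\tan\theta$, which is increasing on $[0,\theta_0]$ and at least $\delta$. So $b$ has a unimodal density bounded by $1/(\theta_0\delta)$. It follows that $h$ is Lipschitz in $r$ with that constant.

Divide the interval $|r-\mathbb E\rho|\le\omega/\sqrt\zeta$ into bins of length at most $\zeta\theta_0\delta=\zeta^2\omega/M$. Treat its complement, which has mass at most $\zeta$ by Chebyshev's inequality, as one more bin. At most $Cm\epsilon^{-7/2}$ bins are needed.

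Freezing $r$ within each bin changes $h$ by at most $2\zeta$ in $L^1$. Let $Q_2$ be conditional expectation given the bin and $U$. It is the best $L^2$ approximation of that form, and $f$ and $h$ take values in $[0,1]$. Hence $\|f-Q_2f\|_2^2\le18\zeta$.

*Step 4: conclusion.* The orthogonal projections $Q_1$ and $Q_2$ commute, because $\rho$ and $U$ are independent. So
$$\|f-Q_1Q_2f\|_2^2\le55\zeta=\epsilon/24.$$
On each bin, $Q_1Q_2f$ is a polynomial in $U$ of degree at most $D'$. These functions form a space that does not depend on $S$ and has dimension at most $Cm\epsilon^{-7/2}\binom{d+D'}{d}$. Lemma 1 and (3) give the upper bound and the stated rule. The remaining factors are absorbed into the exponent because $\binom{d+D}{D}\ge\max\{5,m\}$.

**Lower bound.** Set
$$k=\max\{1,\lfloor m^2/(400\omega)\rfloor\},\qquad N=\binom{d+k-1}{k}.$$
Let $\xi$ be a standard Gaussian vector in $(\mathbb R^d)^{\otimes k}$, and let $H(u)=\langle\xi,u^{\otimes k}\rangle$. With $\rho_0$ the median of $\rho$, define
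$$S_H=\{e^ru:\ r\le\rho_0,\ H(u)>0\},\qquad\tau=\mathbf 1_{S_H}-1/2.$$

*Step 1: most of these regions belong to the class.* If $k=1$, then $S_H$ is convex. Suppose $k>1$.

The line $L$ misses $S_H$ unless $\rho\le\rho_0$. In that case, the count is at most one plus the number of zeros of $H(U_\theta)$ in $|\theta|\le\sqrt{2(\rho_0-\rho)}$. This Gaussian process in $\theta$ has covariance $\cos^k(\theta-\theta')$, so it has $\sqrt k/\pi$ expected zeros per unit angle (Edelman & Kostlan, 1995).

Since $\mathbb E|\rho-\rho_0|\le\omega$, the expected number of zeros over both $H$ and $L$ is at most
$$\frac{2\sqrt2}{\pi}\sqrt{k\omega}\le m/20.$$
By Markov's inequality, with probability at least $9/10$ over $H$, the mean count over $L$ is at most $1/2+m/2\le m$. On this event, $S_H\in\Pi^{\rm mean}_{m,0}$.

*Step 2: they cannot be predicted.* Reveal to the learner the values of $H$ at the $n$ sampled directions $U_1,\dots,U_n$. Let $Q$ be the projection onto the span of the $U_i^{\otimes k}$, and put $v(u)=|Qu^{\otimes k}|^2$.

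Given the sampled directions, $H(u)$ has correlation $\sqrt{v(u)}$ with its posterior mean. The best guess of its sign therefore errs with probability
$$\pi^{-1}\arccos\sqrt{v(u)}\ge\{1-\sqrt{v(u)}\}/2.$$
Let $\Sigma$ be the second-moment matrix of $U^{\otimes k}$. Then $\mathbb E_Uv(U)=\operatorname{tr}(Q\Sigma)\le\sqrt{n\operatorname{tr}\Sigma^2}$. For an independent copy $U'$ of $U$,
$$\operatorname{tr}\Sigma^2=\mathbb E\langle U,U'\rangle^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}\le\prod_{j=0}^{k-1}\Big(\frac{j+1}{d+j}\Big)^{1/2}=N^{-1/2}.$$
The inequality uses $1+\frac{d-1}{2j+1}\ge1+\frac{d-1}{2(j+1)}\ge\big(1+\frac{d-1}{j+1}\big)^{1/2}$.

If $n\le\sqrt N/16$, then $\mathbb E_Uv(U)\le1/4$, and the average probability of a sign error is at least $1/4$. The regret incurred inside the ball $\{\rho\le\rho_0\}$ therefore has mean at least $1/16$. It never exceeds $1/4$. After discarding the regions outside the class, the worst-case regret is at least $1/16-1/40>\epsilon$.

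Thus $n^*>\sqrt N/16$. Finally, $D\le800k$ and $\binom{d+k}{k}\le N^2$, so (3) gives the stated lower bound. □

*Proof of Theorem 3.* Set
$$z=\min\Big\{\frac{\sqrt d}{4},\frac{m}{72\sqrt\omega}\Big\},\qquad h=\frac z{\sqrt d},\qquad\gamma=\frac1{z\sqrt d}.$$
We may assume $z\ge1$, since otherwise the claim follows from $n^*\ge1$. Then $\gamma\le h\le1/4$ and $dh\gamma=1$.

For unit vectors $v_1,\dots,v_J$, take $E_0=\emptyset$ and
$$E_j=\big\{e^ru:\ |r-\mathbb E\rho|\le2\omega,\ \ h\le\langle u,v_j\rangle\le h+\gamma,\ \ \langle u,v_j-v_i\rangle\ge2\gamma\text{ for all }i\ne j\big\}.$$
These cells are disjoint. By the spherical cap bound $\mathbb P(\langle U,v\rangle\ge h)\le e^{-dh^2/2}$, each has mass at most $e^{-z^2/2}$.

**Total mass.** The variable $Z=\langle U,v\rangle$ has a density $g$ proportional to $(1-x^2)^{(d-3)/2}$. On $[h-2\gamma,h+\gamma]$ we have $|(\log g)'|\le8/(3\gamma)$, so $g$ varies there by a factor of at most $e^8$. On $[h,1)$ we have $(\log g)'\le-1/(4\gamma)$, so $\mathbb P(Z\ge h)\le4\gamma g(h)$.

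With $q=\mathbb P(Z>h-2\gamma)$, these bounds give $\mathbb P(h\le Z\le h+\gamma)\ge cq$.

Draw $J=\lceil1/(2q)\rceil$ independent uniform unit vectors. For a fixed $u$, the probability that one inner product lies in $[h,h+\gamma]$ and all others are at most $h-2\gamma$ is at least $Jcq/2\ge c/4$. The radial shell has mass at least $3/4$. Hence some choice of vectors gives a total cell mass bounded below by an absolute constant.

**Every line has few segments.** A line through the origin meets $S_\sigma$ in at most two intervals. Split any other line at its point nearest the origin.

Each half meets the radial shell in an interval, whose directions trace an arc of a great circle. The log-radius changes by at most $4\omega$ along this interval, and $a'(\theta)=\tan\theta\ge\theta$ for $\theta\ge0$. So the arc has length at most $\sqrt{8\omega}$. Its length is also less than $\pi/2$.

Suppose that this interval meets $M$ cells. Choose one point in each and order them along the arc. Consider three consecutive chosen points, at angles $\theta-\alpha$, $\theta$ and $\theta+\alpha'$, with the middle one in $E_j$.

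Let $\ell(\cdot)$ be the inner product of the direction with $v_j$. Then $\ell(\theta)\ge h$. At the other two points, the definitions of their cells give $\ell\le h-\gamma$. Since $\ell$ is a sinusoid,
$$h\sin(\alpha+\alpha')\le\ell(\theta)\sin(\alpha+\alpha')=\ell(\theta-\alpha)\sin\alpha'+\ell(\theta+\alpha')\sin\alpha\le2(h-\gamma)\sin\frac{\alpha+\alpha'}2.$$
Thus $\cos\frac{\alpha+\alpha'}2\le1-z^{-2}$, which forces $\alpha+\alpha'\ge\sqrt8/z$. Comparing with the length of the arc gives $M\le2+2z\sqrt\omega$.

Within the shell, each cell is a convex cone with another convex cone removed. It therefore meets each half-line in at most two intervals. The whole line meets $S_\sigma$ in at most
$$8+8z\sqrt\omega\le8+m/9\le m$$
intervals. So every $S_\sigma$ belongs to $\Pi^{\rm line}_m$, and Lemma 2 gives $n^*>e^{z^2/2}/2$. □

### A.3 PROOF OF RESULTS IN SECTION 4.2

*Proof of Theorem 4.* We first reduce to a uniform cube, as in Blais et al. (2010). Let $X'$ be an independent copy of $X$ that supplies the replacement coordinates. Condition on the unordered pairs $\{X_i,X_i'\}$. They define a stratum $F$ with $k\le d$ free coordinates, on which $X$ is uniform.

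Write $R=S\cap F$ and $p_F=2^{-k}|R|$. Let $e(R)$ be the number of edges of $F$ with both ends in $R$. Then $\mathbb Ep_F=p$ and
$$I(S)=\mathbb E\big[2^{-k}\{k|R|-2e(R)\}\big].\tag{6}$$

**A counting inequality.** Suppose that each $x\in R$ is assigned a set $B(x)$ of free coordinates with the following property: in every face of $F$ with free set $T$, at most $m$ points $x\in R$ satisfy $B(x)\cap T=\emptyset$.

There are $2^{k-|T|}$ faces with free set $T$. Hence, for every $w>0$,
$$\sum_{x\in R}(1+w)^{k-|B(x)|}=\sum_Tw^{|T|}\,\#\{x\in R:B(x)\cap T=\emptyset\}\le m(2+w)^k.$$
Substituting $1+w=e^{2s}$ and dividing by $(2e^s)^k$ gives
$$2^{-k}\sum_{x\in R}e^{s(k-2|B(x)|)}\le m\cosh^ks\le m\,e^{ks^2/2}.$$
If $R\ne\emptyset$, let $\Delta$ be the average of $k-2|B(x)|$ over $R$. Jensen's inequality gives $s\Delta\le\log(m/p_F)+ks^2/2$ for all $s>0$. Optimizing over $s$,
$$2^{-k}\sum_{x\in R}(k-2|B(x)|)\le p_F\sqrt{2d\log(m/p_F)}.\tag{7}$$
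Both sides are read as zero when $R=\emptyset$. The right side is concave in $p_F$, so its expectation is at most $p\sqrt{2d\log(m/p)}$.

**Part (a).** Let $B(x)$ be the set of free coordinates whose change strictly increases $\phi$. The condition $B(x)\cap T=\emptyset$ says that $x$ is a peak of its face, so (7) applies.

Each element of $B(x)$ corresponds to an edge with both ends in $R$, and no edge is counted from both ends. Hence $\sum_x|B(x)|\le e(R)$. Combining (6) and (7) proves the claim.

**Part (b).** Let $B(x)$ be the set of free coordinates that lead to a neighbor $x'$ with $\tau(x')>\tau(x)-2\lambda$. For $x\in R$, choose $j\ge-1$ such that
$$t+(j+1)\lambda<\tau(x)\le t+(j+2)\lambda.$$
If $B(x)\cap T=\emptyset$, all neighbors of $x$ in its face have $\tau\le t+j\lambda$. Then $\{x\}$ is a component counted by $\beta_{0,\lambda}(t+j\lambda)$ in that face. The hypothesis allows at most $m$ such points per face, so (7) applies.

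Call an edge of $F$ a near tie if its two values of $\tau$ differ by less than $2\lambda$. Let $N_F$ be the number of near ties. An edge inside $R$ contributes two to $\sum_x|B(x)|$ if it is a near tie, and one otherwise. An edge leaving $R$ contributes one if it is a near tie, and zero otherwise. Thus
$$\sum_x|B(x)|\le e(R)+N_F.$$
Compared with part (a), the bound gains the term $\mathbb E[2^{1-k}N_F]$. This equals the sum of probabilities in the statement. □

*Proof of Theorem 5.* **Upper bound.** Since $p^2\log(m/p)\le\log2m$, Theorem 4(a) gives $I(S)\le2\sqrt{d\log2m}$ for every $S\in\Pi^{\rm peak}_m$. Consider any region satisfying this bound.

Let $\mathbf 1_S=\sum_Tf_T$ be its orthogonal ANOVA decomposition, where $f_T$ depends only on the covariates in $T$. Then
$$I(S)=\sum_i\mathbb E\operatorname{Var}(\mathbf 1_S\mid X_{-i})=\sum_T|T|\,\|f_T\|_2^2.$$
Keep the interactions of order at most
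$$D'=\min\{d,\lceil48\sqrt{d\log2m}/\epsilon\rceil\}.$$
The squared error is then at most $\epsilon/24$. The retained functions lie in a space of dimension at most
$$\sum_{j\le D'}\binom djK^j\le(eKd/D')^{D'}.$$
Since $D\le D'\le CD$, Lemma 1 gives the result.

**Lower bound.** Let $k=\lfloor c_2D\rfloor$ for a small absolute constant $c_2\le1/4$. If $k=0$ or $d<8$, the claim follows from $n^*\ge1$. Otherwise, apply Lemma 3. The total cell mass is at least $c\min\{1,\epsilon/c_2\}$. This exceeds $16\epsilon$ when $c_2$ and $\epsilon_0$ are small enough.

With $a_j$ as in the proof of Lemma 3, define
$$\phi_j=\mathbf 1_{S_\sigma\cap T_j}-\frac12+\frac{a_j}{4d},\qquad\tau_\sigma=\max_{j\le J}\phi_j.$$
By property 2, every step toward $y_j$ strictly increases $\phi_j$. So $\phi_j$ has exactly one peak in each stratum. A peak of $\tau_\sigma$ is a peak of any $\phi_j$ that attains the maximum there. Hence $\tau_\sigma$ has at most $J\le m$ peaks in each stratum.

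By property 1,
$$\tau_\sigma=\mathbf 1_{S_\sigma}-\frac12+\psi,\qquad\psi=\max_j\frac{a_j}{4d}\in[0,1/4],$$
and $\psi$ does not depend on $\sigma$. Thus $S_\sigma=\{\tau_\sigma>0\}$ belongs to $\Pi^{\rm peak}_m$, and Lemma 2 gives $n^*>2^{k-1}$. □
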